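# Pooling Arms in the Backdoor Regression: A Complete Graphical Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear causal bandit, a causal effect can be estimated by one backdoor regression on the observational data combined with data from other arms. We determine exactly when this is valid. Call two intervention targets *related* if they have a common ancestor. We prove that, for almost all parameters, the partial correlations that vanish in pooled data are exactly those given by d-separation after a hidden common cause is attached to every related pair. For single-variable interventions this holds at all positive mixing proportions, and for arbitrary target sets at almost all. A necessary and sufficient criterion for pooled adjustment follows. It shows that validity cannot be checked one arm at a time, or on any bounded number of arms at a time. We also characterize the adjustment sets whose usual standard errors remain correct, and those for which pooling never increases the asymptotic variance. Finally, we show that the optimal adjustment set for observational data remains optimal for every valid pool.

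## 1 Introduction

A causal bandit produces data under many regimes (Lattimore et al., 2016). Each arm intervenes on a different part of one system, so a record from one arm can be informative about the others. The simplest way to use this information is to stack the records and fit one regression.

Huang & Zhou (2023) do this in the Gaussian version of their Bayesian Backdoor Bandit. Their Proposition 3 states that an intervention off the directed paths from a treatment $X$ to the reward $Y$ leaves the effect of $X$ on $Y$ unchanged. They accordingly add such records to the regression of $Y$ on $X$ and its parents, and check the estimator and its standard error by simulation.

An unchanged effect does not by itself justify pooling. Suppose that sunlight influences the temperature and soil moisture of a greenhouse, and that these two determine the yield. Regressing yield on temperature and sunlight estimates the temperature effect consistently from passive records. It also does so from temperature experiments, and from moisture experiments. On the union of the three data sets it is inconsistent. We therefore ask: *which arms can be pooled with which adjustment sets, and when is it worthwhile?*

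### 1.1 Related Work

For a single regime, Shpitser et al. (2010) and Perković et al. (2018) characterized the valid adjustment sets. Henckel et al. (2022) found the one with least asymptotic variance in linear models.

Eberhardt (2008) and Yang et al. (2018, Proposition B.6) gave sufficient conditions for pooling in independence tests. A general approach to mixtures adds a regime node pointing to every altered variable (Mooij et al., 2020; Saeed et al., 2020). That approach describes conditional independence in the mixture. Least squares depends on partial covariances, which in a Gaussian mixture can vanish without conditional independence.

Other methods use the regime labels, either in a likelihood (Hauser & Bühlmann, 2015) or by combining separate estimates (Zhao & Zhou, 2025). The bias studied here resembles the contamination bias of Goldsmith-Pinkham et al. (2024), which also arises from mutually exclusive treatments. We know of no earlier necessary and sufficient graphical condition for pooled regression.

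### 1.2 Our Contributions

Our main result is a sound and complete separation criterion for pooled second moments (Theorem 1). It yields a complete adjustment criterion (Theorem 2), which reduces to the classical one when there are no interventions. The criterion accepts strictly more pools than the regime-node condition. That condition turns out to characterize something else, namely consistency together with correct standard errors (Proposition 1).

For the estimator of Huang & Zhou, we prove the asymptotic validity suggested by their simulations. We also show that pooling can inflate its variance by an unbounded factor, and that a different adjustment set avoids this (Proposition 2).

Section 2 fixes notation. Sections 3 and 4 state the results, Section 5 gives examples, and Section 6 discusses their scope. Proofs are in Appendix A.

## 2 Preliminaries

Let $\mathcal G$ be a directed acyclic graph (DAG) on $\mathbf V$. We identify nodes with variables and count each node among its own ancestors and descendants. The observational structural equation model (SEM) is

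$$X_j=\sum_{k\in \mathbf{Pa}_j}\beta_{kj}X_k+\varepsilon_j,\qquad \varepsilon_j\sim \mathrm N(0,\sigma_j^2),\quad \sigma_j^2>0, \tag{1}$$

with independent errors. "Almost all parameters" refers to Lebesgue measure on $(\beta,\sigma^2)$. Variables that do not enter a regression need not be observed, so hidden confounders are allowed.

There are regimes $e=0,\dots,m$ with target sets $I_e\subseteq\mathbf V$, where $I_0=\emptyset$. The members of $\mathbf W=\bigcup_e I_e$ are the *targets*. In regime $e$, the variables in $I_e$ are set to independent uniform signs. The design is *atomic* if all $|I_e|\le1$. In that case, fixing the sign does not change the law of the outer product of a record with itself. Regression without intercept uses only these products, so the arms $do(X_j=\pm1)$ of Huang & Zhou are covered.

Let $\Sigma^e$ be the second-moment matrix in regime $e$, which is positive definite. For positive weights $\lambda_e$ summing to one, put

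$$\bar\Sigma=\sum_e\lambda_e\Sigma^e,\qquad \bar\Sigma_{uv\cdot\mathbf Z}=\bar\Sigma_{uv}-\bar\Sigma_{u\mathbf Z}\bar\Sigma_{\mathbf{ZZ}}^{-1}\bar\Sigma_{\mathbf Zv}.$$

We write $\mathrm E_\lambda$ for the average over regimes.

We use two standard descriptions of the d-separation of $u,v\notin\mathbf Z$ by $\mathbf Z$.

- **Pruning** (Lauritzen et al., 1990; Darwiche, 2009). Restrict the DAG to the ancestors of $\{u,v\}\cup\mathbf Z$ and delete all edges out of $\mathbf Z$. Separation holds exactly when $u$ and $v$ lie in different connected components of this *pruned graph*.
- **Walks** (Shachter, 1998). A walk may repeat nodes and edges. It is *open* if its endpoints are outside $\mathbf Z$ and each interior occurrence of a node is a collider exactly when that node is in $\mathbf Z$. Separation holds exactly when no open walk joins $u$ and $v$. We allow walks of length zero.

In any SEM with independent errors, including one with vector-valued nodes or zero errors, d-separation implies conditional independence (Lauritzen et al., 1990).

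## 3 Separation in Pooled Data

**Related Targets.** Two distinct targets are *related* if they have a common ancestor in $\mathcal G$. The *pooled graph* $\mathcal G^{\mathbf W}$ is obtained by adding, for each related pair, a new root whose children are the two members of the pair. It depends on the design only through $\mathbf W$.

**Nondegenerate Weights.** Let $s_j(e)=\mathbb 1\{j\notin I_e\}$ and $s_T=\prod_{j\in T}s_j$. For a function $f$ of the regime, let $Qf=f-\mathrm E_\lambda f$. For pairwise disjoint nonempty sets $T_1,\dots,T_k\subseteq\mathbf W$, define

$$\kappa(T_1,\dots,T_k)=\mathrm E_\lambda\big[s_{T_1}Qs_{T_2}\cdots Qs_{T_k}\big], \tag{2}$$

where each $Q$ acts on everything to its right. These are Boolean cumulants in the sense of Speicher & Woroudi (1997). Call $\lambda$ *nondegenerate* if none of them is zero.

**Lemma 1.** *In an atomic design, every positive weight vector is nondegenerate. In any design, almost every weight vector is nondegenerate.*

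**Theorem 1.** *Let $u,v\in\mathbf V$ be distinct and let $\mathbf Z\subseteq\mathbf V\setminus\{u,v\}$.*

1. *If $\mathbf Z$ d-separates $u$ and $v$ in $\mathcal G^{\mathbf W}$, then $\bar\Sigma_{uv\cdot\mathbf Z}=0$ for all parameters and weights.*
2. *Otherwise, for every nondegenerate $\lambda$, we have $\bar\Sigma_{uv\cdot\mathbf Z}\ne0$ for almost all parameters.*

Thus, to a method based on partial correlations, unlabeled pooled data look like observational data with hidden confounding between related targets.

**Remark 1.** Some condition on $\lambda$ is needed. If the indicators $s_j$ are independent under $\lambda$, as in a factorial design, the variables $X_j-\mathrm E_\lambda[s_j]\sum_k\beta_{kj}X_k$ are martingale differences in topological order. Then $\bar\Sigma$ obeys every d-separation of $\mathcal G$. By Lemma 1, no choice of positive proportions produces such a cancellation when only one variable is intervened on at a time.

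## 4 Pooled Backdoor Adjustment

Fix distinct $X,Y\in\mathbf V$, and let $\psi$ be the total effect of $X$ on $Y$ in (1). For $\mathbf Z\subseteq\mathbf V\setminus\{X,Y\}$, let $\hat\psi_{\mathbf Z}$ be the coefficient of $X$ in the least squares regression, without intercept, of $Y$ on $(X,\mathbf Z)$ using all $n$ records.

### 4.1 Consistency

Let $\mathbf C$ be the set of nodes other than $X$ on directed paths from $X$ to $Y$. Call $\mathbf Z$ *poolable* if:

- **(a)** no target lies in $\mathbf C$;
- **(b)** $\mathbf Z$ contains no descendant of a node in $\mathbf C$;
- **(c)** $\mathbf Z$ d-separates $X$ and $Y$ in $\mathcal G^{\mathbf W}$ after the edges from $X$ into $\mathbf C$ are removed.

Condition (a) is that of Huang & Zhou. Conditions (b) and (c) are the classical adjustment criterion applied to the pooled graph.

**Theorem 2.** *If $\mathbf Z$ is poolable, then $\hat\psi_{\mathbf Z}\to\psi$ almost surely for all parameters, even if regimes are selected adaptively. If it is not poolable and the regime proportions converge to a nondegenerate $\lambda$, then for almost all parameters $\hat\psi_{\mathbf Z}$ converges to a value other than $\psi$.*

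### 4.2 Standard Errors and Efficiency

Now let the regime counts be deterministic, with $n_e=\lambda_en+O(1)$. Let $\mathcal G_-$ be $\mathcal G$ without the edges from $X$ into $\mathbf C$. Prune $\mathcal G_-$ for $X,Y,\mathbf Z$, and call the components of $X$ and $Y$ the *treatment side* and the *reward side*. They are distinct when $\mathbf Z$ is poolable.

Put $R=Y-\psi X$. Let $\tilde X$ and $\tilde R$ be the residuals of $X$ and $R$ on $\mathbf Z$, with coefficients computed from $\bar\Sigma$. Let $p_e$ and $q_e$ be their respective second moments in regime $e$.

**Proposition 1.** *Let $\mathbf Z$ be poolable, and let $\widehat{\mathrm{SE}}$ be the usual least squares standard error. Then $\sqrt n(\hat\psi_{\mathbf Z}-\psi)\Rightarrow \mathrm N(0,v(\mathbf Z))$, and*

$$v(\mathbf Z)=\frac{\mathrm E_\lambda[pq]}{(\mathrm E_\lambda p)^2},\qquad n\widehat{\mathrm{SE}}^2\to\frac{\mathrm E_\lambda q}{\mathrm E_\lambda p}. \tag{3}$$

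1. *The two quantities in (3) agree for all parameters and weights if and only if at least one side contains no target.*
2. *Let $v_0(\mathbf Z)$ be the asymptotic variance for purely observational data. Then $v(\mathbf Z)\le v_0(\mathbf Z)/\lambda_0$ for all parameters and weights if and only if the reward side contains no target.*

The inequality in part 2 says that pooling is no worse than discarding the interventional records. The condition in part 1 is the regime-node condition: a single root pointing to all targets joins the two sides exactly when both contain a target.

**Corollary 1.** *Suppose $Y\notin\mathbf{Pa}_X$ and no target lies in $\mathbf C\cup\{X\}$. Then $\mathbf{Pa}_X$ is poolable, and its usual standard error is asymptotically correct.*

This validates the regression of Huang & Zhou when the parent set and eligible arms are correctly identified. It does not make the regression efficient. For that we use the set $\mathbf O=\mathbf{Pa}(\mathbf C)\setminus(\mathbf C\cup\{X\})$ of Henckel et al. (2022).

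**Proposition 2.** *Suppose $\mathbf C\neq\emptyset$ and (a) holds. Then $\mathbf O$ is poolable and its reward side contains no target. Moreover, $v(\mathbf O)\le v(\mathbf Z)$ for every poolable $\mathbf Z$, all parameters and all weights.*

## 5 Worked Examples

**Experiments on the Treatment.** Consider the greenhouse model

$$X=aZ+\varepsilon_X,\qquad W=bZ+\varepsilon_W,\qquad Y=\psi X+cW+\varepsilon_Y,$$

where $Z,X,W$ have unit variance. Adjust for $\mathbf{Pa}_X=\{Z\}$, and pool observational data with interventions on $X$ and on $W$ in proportions $\lambda_X$ and $\lambda_W$. Then

$$\bar\Sigma_{XZ}=a(1-\lambda_X),\qquad\bar\Sigma_{WZ}=b(1-\lambda_W),\qquad\bar\Sigma_{XW}=ab(1-\lambda_X-\lambda_W),$$

so

$$\hat\psi_{\{Z\}}\to\psi-\frac{abc\,\lambda_X\lambda_W}{1-a^2(1-\lambda_X)^2}.$$

Adding randomized experiments on the treatment itself has made a consistent estimator inconsistent.

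**Variance Inflation.** In the same model, omit the interventions on $X$. Corollary 1 applies, and (3) gives

$$\frac{v(\{Z\})}{v_0(\{Z\})/\lambda_0}=\lambda_0\,\frac{c^2(1-b^2\lambda_0^2)+\sigma_Y^2}{c^2(1-b^2)+\sigma_Y^2}.$$

For $c\ne0$ and $\lambda_0<1$, this tends to infinity as $b\to1$ and $\sigma_Y\to0$. Adjusting for $\mathbf O=\{W\}$ avoids both problems.

**Arbitrarily Long Obstructions.** Take roots $Z_1,\dots,Z_k$ with $k\ge2$, and colliders $Z_i\to U_i\leftarrow Z_{i+1}$. Add $Z_1\to X\to Y$, $Z_1\to Y$ and $Z_k\to W\to Y$. Adjust for all $Z_i$ and $U_i$, and use one arm on each of $X,U_1,\dots,U_{k-1},W$.

The related pairs are exactly the consecutive targets in this list. The full pool is therefore inconsistent for almost all parameters, whereas every proper subfamily of arms can be pooled with the observational data. If only the arm on $U_1$ is omitted, the estimator is consistent although the regime-node condition fails.

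## 6 Discussion

For least squares, pooling confounds two targets precisely when they share an ancestor. Adjusting for $\mathbf O$ makes every intervention outside $\mathbf C$ safe to include, and this covers interventions on the treatment.

The results concern a given DAG and a linear model with known zero means. Fitting a common intercept to unequal regime means is a different problem. The completeness statements use the presence of observational records. The variance results assume nonadaptive counts, and we make no claim about regret. A natural next question is to determine the generic rank of every submatrix of $\bar\Sigma$.

## A Proofs

### A.1 Nondegeneracy

*Proof of Lemma 1.* Substitute $\lambda_0=1-\sum_{e\ge1}\lambda_e$ and expand each $Q$ in (2). Every term is a signed product of at most $k$ factors

$$\mathrm E_\lambda s_T=1-\sum_{e:I_e\cap T\ne\emptyset}\lambda_e,$$

each of degree exactly one. Only one term has $k$ factors, so $\kappa$ is a nonzero polynomial. This proves the second claim.

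For an atomic design, put $\ell_i=1-\mathrm E_\lambda s_{T_i}\in(0,1)$. If $k=1$, then $\kappa=1-\ell_1>0$. Otherwise set $g_k=Qs_{T_k}$ and $g_i=Q(s_{T_i}g_{i+1})$. On regimes that miss $T_i\cup\dots\cup T_k$, the function $g_i$ has a constant value $c_i$, with $c_k=\ell_k$. A regime meeting $T_i$ misses the later sets. Hence $\mathrm E_\lambda[s_{T_i}g_{i+1}]=-\ell_ic_{i+1}$ and $c_i=(1+\ell_i)c_{i+1}$. It follows that

$$\kappa(T_1,\dots,T_k)=-\ell_1\ell_k\prod_{1<i<k}(1+\ell_i)\neq0.\qquad\square$$

### A.2 The Doubled Graph

Let $\mathcal G^+$ be $\mathcal G$ with a new root $\eta_j\to j$ for each target $j$. The new roots are not targets.

For a subgraph $\mathcal D$ of $\mathcal G^+$, its *double* $\tilde{\mathcal D}$ has two copies $j,j'$ of each node. Each edge $k\to j$ gives edges $k\to j$ and $k'\to j'$. If $j$ is a target, it also gives $k\to j'$ and $k'\to j$. Conditioning sets always consist of unprimed nodes.

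Let $J\sim\lambda$ be a random regime, and draw the variables from regime $J$. Write $\langle\xi,\zeta\rangle_{\mathbf Z}$ for the $L^2$ inner product after projecting out the variables in $\mathbf Z$. The *footprint* of $f(J)X_u$ is $\{u\}$ if $f=1$, is $\{u'\}$ if $\mathrm E_\lambda f=0$, and is $\{u,u'\}$ otherwise.

**Lemma 2.** *Suppose each regime is a centered Gaussian linear SEM on $\mathcal D$. Suppose the error variances, possibly zero, are common to all regimes, and only coefficients of edges into targets vary. If no open walk in $\tilde{\mathcal D}$ joins the footprints of $fX_u$ and $gX_v$, then $\langle fX_u,gX_v\rangle_{\mathbf Z}=0$.*

*Proof.* Take one independent draw from each regime, and let $\mathbf x_j\in\mathbb R^{m+1}$ list the values of node $j$. With the unit vector $\mathbf r=(\sqrt{\lambda_e})_e$, put

$$U_j=\mathbf r^\top\mathbf x_j,\qquad U_{j'}=\mathbf x_j-U_j\mathbf r.$$

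The error vector of $\mathbf x_j$ is isotropic, so its projections on $\mathbf r$ and $\mathbf r^\perp$ are independent. At a non-target, the coefficients act as scalars and preserve both subspaces. At a target, they may mix them. Thus the $U$'s follow an SEM on $\tilde{\mathcal D}$ with independent errors.

The correspondence $fX_u\mapsto\sum_e\sqrt{\lambda_e}f(e)(\mathbf x_u)_e$ preserves inner products. Each image is a function of the $U$'s in its footprint. The two images are therefore conditionally independent given $U_{\mathbf Z}$. All these variables are jointly Gaussian, so the partial covariance is zero. $\square$

**Lemma 3.** *For $u,v\in\mathbf V$ and $\mathbf Z\subseteq\mathbf V\setminus\{u,v\}$, the pruned graphs of $\tilde{\mathcal G}^+$ and $\mathcal G^{\mathbf W}$ induce the same partition of the set $\mathbf A$ of $\mathcal G$-ancestors of $\{u,v\}\cup\mathbf Z$.*

*Proof.* Call the parts induced by $\mathcal G^{\mathbf W}$ *classes*. They are generated by the edges within $\mathbf A$ whose tails are outside $\mathbf Z$, and by the related pairs in $\mathbf A$.

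The pruned double contains $\mathbf A$, the roots $\eta_j$ of targets in $\mathbf A$, and the primed copies of proper $\mathcal G^+$-ancestors of these targets. Related targets have a common proper ancestor in $\mathcal G^+$, because $\eta_j$ serves when $j$ is an ancestor of the other. Related targets in $\mathbf A$ are therefore joined through primed nodes. So each class lies in one component of the pruned double.

Conversely, assign $\eta_j$ to the class of $j$. Assign $k'$ to the class of any target in $\mathbf A$ that is a proper descendant of $k$. This is well defined because all such targets are related. Edges $k\to j$, $k'\to j'$ and $k'\to j$ of the pruned double preserve the assignment. For an edge $k\to j'$, the edge $k\to j$ is also present, and the target $j$ is related to every target below it. So this edge preserves the assignment too. $\square$

### A.3 Completeness

Fix a nondegenerate $\lambda$. On a subgraph $\mathcal D$ of $\mathcal G^+$, consider

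$$X_j=s_j(J)\sum_{k\in\mathbf{Pa}^{\mathcal D}_j}\beta_{kj}X_k+\varepsilon_j, \tag{4}$$

with independent standard normal errors that are also independent of $J$. All partial inner products below are rational functions of $\beta$ with nowhere vanishing denominators.

A *probe* is a variable $fX_u$, where $u\in\mathcal D$ and $f$ has one of the forms

$$1,\qquad s_{T_1}Qs_{T_2}\cdots Qs_{T_k},\qquad Qs_{T_1}Qs_{T_2}\cdots Qs_{T_k}.$$

Here the $T_i$ are pairwise disjoint nonempty sets of targets outside $\mathcal D$. The footprints are respectively $\{u\}$, $\{u,u'\}$ and $\{u'\}$. Two probes are *compatible* if no target occurs in both expressions. We need two facts.

**(F1)** If compatible probes $fX_u$ and $gX_u$ have intersecting footprints, then $\mathrm E_\lambda[fg]\ne0$. Indeed, $Q$ is self-adjoint, $Q^2=Q$, and $s_Ts_{T'}=s_{T\cup T'}$. So this expectation is either $1$ or a cumulant (2).

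**(F2)** Let $i$ be a sink with parent $k$, and let $fX_i$ be a probe. Then $s_ifX_k$ is a probe on $\mathcal D-i$. Its footprint consists of the copies of $k$ having an edge into the footprint of $fX_i$. Indeed, $s_if=f$ if $i$ is not a target, and $s_if$ has the second form if it is.

**Lemma 4.** *For compatible probes $\xi,\zeta$ in (4), we have $\langle\xi,\zeta\rangle_{\mathbf Z}\equiv0$ if and only if no open walk in $\tilde{\mathcal D}$ joins their footprints.*

*Proof.* Lemma 2 gives one direction. For the other, we use induction on the number of nodes of $\mathcal D$ plus $|\mathbf Z|$. Write $\xi=fX_u$ and $\zeta=gX_v$, assume $\langle\xi,\zeta\rangle_{\mathbf Z}\equiv0$, and choose a sink $i$.

*Case 1: $i\in\mathbf Z$.* If either probe is $X_i$, its footprint lies in $\mathbf Z$ and there is nothing to prove. Otherwise, replace $f$ by $Qf$ if $u=i$, and $g$ by $Qg$ if $v=i$. This changes neither the partial inner product nor the footprints outside $\mathbf Z$. With $\mathbf S=\mathbf Z\setminus\{i\}$,

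$$\langle\xi,\zeta\rangle_{\mathbf Z}=\langle\xi,\zeta\rangle_{\mathbf S}-\frac{\langle\xi,X_i\rangle_{\mathbf S}\langle X_i,\zeta\rangle_{\mathbf S}}{\langle X_i,X_i\rangle_{\mathbf S}}. \tag{5}$$

Multiply all coefficients into $i$ by $t$.

- If $u=v=i$, then (5) equals $\mathrm E_\lambda[fg]\ne0$ at $t=0$, a contradiction.
- If $u,v\ne i$, the first term on the right is constant in $t$ and the second is $O(t^2)$.
- If $u=i\ne v$, the first term is proportional to $t$. The second is $O(t^3)$, because $\langle\xi,X_i\rangle_{\mathbf S}=\mathrm E_\lambda f+O(t^2)=O(t^2)$. The case $v=i\ne u$ is symmetric.

Thus the first term vanishes identically. So does the numerator of the second, and hence one of its two factors, say $\langle\xi,X_i\rangle_{\mathbf S}$. This step is the Gaussian singleton-transitivity argument (see Sadeghi, 2017).

By induction, no walk that is open given $\mathbf S$ joins the footprint of $\xi$ to that of $\zeta$ or to $i$. A walk between the footprints that is open given $\mathbf Z$, stopped at its first visit to $i$ if there is one, would be such a walk.

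In the remaining cases $i\notin\mathbf Z$, so neither copy of $i$ can be interior to an open walk.

*Case 2: $i\notin\mathbf Z$, and at most one of $u,v$ equals $i$.* If neither does, delete $i$ and use induction. If $u=i\ne v$, then

$$\langle\xi,\zeta\rangle_{\mathbf Z}=\sum_k\beta_{ki}\langle s_ifX_k,\zeta\rangle_{\mathbf Z}. \tag{6}$$

Each inner product on the right is free of the coefficients into $i$, so each vanishes identically. The probes in it are compatible. By (F2) and induction, no open walk joins a parent of the footprint of $\xi$ to the footprint of $\zeta$. Removing the first edge of an open walk between the original footprints would give one.

*Case 3: $u=v=i\notin\mathbf Z$.* Now

$$\langle\xi,\zeta\rangle_{\mathbf Z}=\mathrm E_\lambda[fg]+\sum_{k,l}\beta_{ki}\beta_{li}M_{kl},\qquad M_{kl}=\langle s_ifX_k,s_igX_l\rangle_{\mathbf Z}.$$

Hence $\mathrm E_\lambda[fg]=0$, and $M_{kl}\equiv-M_{lk}$ for all parents $k,l$ of $i$. By (F1), we may assume that $f=1$ and that $g$ has the third form. We must exclude an open walk from $i$ to $i'$.

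Suppose first that $i$ is a target, and let $k$ be a parent. At $\beta=0$, the value of $M_{kk}$ is $\mathrm E_\lambda[s_ig]$ if $k\notin\mathbf Z$, and $(1-\mathrm E_\lambda s_i)\mathrm E_\lambda[s_ig]$ if $k\in\mathbf Z$. Both are nonzero by nondegeneracy, contradicting $M_{kk}\equiv0$. So $i$ has no parents, and there is no such walk.

Suppose next that $i$ is not a target. Write $\sim$ for connection by an open walk. By induction and Lemma 2, $M_{kl}\not\equiv0$ exactly when $k\sim l'$. This holds on every spanning subgraph of $\mathcal D-i$, and antisymmetry of $M$ survives edge deletion. On each such subgraph, therefore,

$$k\sim l'\iff l\sim k',\qquad k\not\sim k' \tag{7}$$

for all parents $k,l$ of $i$.

If $i\sim i'$, then $k\sim l'$ for some parents $k,l$. Choose an edge-minimal spanning subgraph of $\mathcal D-i$ with this connection. In its double, take open walks $\pi$ from $k$ to $l'$ and $\rho$ from $k'$ to $l$. The walk $\rho$ uses a copy of every edge of the subgraph. Otherwise (7) would allow us to delete an edge and keep $k\sim l'$.

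The walk $\pi$ passes from an unprimed node to a primed one, so it uses a copy of some edge $r\to j$ with $j$ a target. Then so does $\rho$. Cut each walk at one such traversal, and recall that all four edges from $\{r,r'\}$ to $\{j,j'\}$ exist.

- If the traversals have opposite directions, one initial piece ends at a copy of $r$ and the other at a copy of $j$. Joining them by an edge gives $k\sim k'$.
- If they have the same direction, the pieces on the $j$ side are both initial or both terminal. Joining them through the common parent $r'$ gives $k\sim k'$ or $l\sim l'$.

These joins preserve the collider status of every retained interior occurrence, and $r'\notin\mathbf Z$. The new walks are therefore open, contradicting (7). $\square$

*Proof of Theorem 1.* Second moments are unchanged if signs are replaced by standard normal variables. On $\mathcal G^+$, let each $\eta_j$ be standard normal. Write a target as $X_j=\eta_j$ when it is intervened on, and as $X_j=\sum_k\beta_{kj}X_k+\sigma_j\eta_j$ otherwise. Lemmas 2 and 3 give part 1.

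For part 2, take $\mathcal D=\mathcal G^+$ in (4). Its second moments on $\mathbf V$ are those of our model with $\sigma_j^2=1+\beta_{\eta_jj}^2$ at targets and $\sigma_j^2=1$ elsewhere. By Lemmas 3 and 4 with $f=g=1$, the rational function $\bar\Sigma_{uv\cdot\mathbf Z}$ is not identically zero. Its zero set therefore has measure zero. $\square$

### A.4 Adjustment

*Proof of Theorem 2.* Generate each regime's records from its own i.i.d. sequence. Under any selection rule, the strong law shows that the empirical second-moment matrix differs from $\sum_e(n_e/n)\Sigma^e$ by $o(1)$ almost surely. The convex hull of the $\Sigma^e$ is a compact set of positive definite matrices. It therefore suffices to study

$$\psi_\lambda=\bar\Sigma_{XY\cdot\mathbf Z}/\bar\Sigma_{XX\cdot\mathbf Z}.$$

Suppose (a) and (b) hold. In every regime, deleting the edges from $X$ into $\mathbf C$ leaves $(X,\mathbf Z)$ unchanged and replaces $Y$ by $R$. Thus $\psi_\lambda-\psi$ is the pooled regression coefficient in the model on $\mathcal G_-$. Among the ancestors of $\{X,Y\}\cup\mathbf Z$, the only descendants of $\mathbf C$ are the members of $\mathbf C$. So the targets among these ancestors are related in $\mathcal G_-$ exactly when they are related in $\mathcal G$. Condition (c) is then d-separation in $(\mathcal G_-)^{\mathbf W}$, and Theorem 1 gives both conclusions.

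It remains to show that the rational function $\psi_\lambda-\psi$ is not identically zero when (a) or (b) fails. Set all error variances to one.

Suppose a directed path $X=c_0\to\dots\to c_L=Y$ contains, after $c_0$, a target or a member of $\mathbf Z$. Keep only its coefficients $\beta_1,\dots,\beta_L$. Put $\mathbf Z_r=\mathbf Z\cap\{c_1,\dots,c_r\}$ and

$$\Phi_r(f)=\langle X,fX_{c_r}\rangle_{\mathbf Z_r}\big/\langle X,X\rangle_{\mathbf Z_r}.$$

The calculations in (5) and (6) apply to arbitrary $f$. They show that the derivative of $\Phi_r(f)$ in $\beta_r$ at zero is $\Phi_{r-1}(s_{c_r}f)$ if $c_r\notin\mathbf Z$, and $\Phi_{r-1}(s_{c_r}Qf)$ if $c_r\in\mathbf Z$. Also $\Phi_0(f)=\mathrm E_\lambda f$.

The operators $Q$ and multiplication by $s_j$ are contractions of $L^2(\lambda)$. At least one non-identity operator occurs, and the first one sends $1$ to a function of norm less than one. Hence the mixed derivative of $\psi_\lambda=\Phi_L(1)$ in $\beta_1,\dots,\beta_L$ at zero has absolute value less than one. For $\psi=\prod_r\beta_r$ it equals one.

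The only other possibility is that $\mathbf C$ misses $\mathbf W\cup\mathbf Z$ but has a descendant in $\mathbf Z$. Take a shortest directed path from $\mathbf C$ to $\mathbf Z$, say from $c$ to $z$, and a directed path from $X$ to $Y$ through $c$. Give these edges coefficient one and all others zero. Then $\bar\Sigma_{XR}=0$, whereas $\bar\Sigma_{Xz}>0$ and $\bar\Sigma_{Rz}>0$ because $\lambda_0>0$. The other members of $\mathbf Z$ are isolated, so $\bar\Sigma_{XR\cdot\mathbf Z}<0$. $\square$

*Proof of Proposition 1.* Work in $\mathcal G_-$, where the reward variable is $R$.

*The limits.* The function $\bar\Sigma_{XR\cdot\mathbf Z}$ vanishes for all positive weights, normalized or not. By the normal equations, its derivative in $\lambda_e$ is the mean of $\tilde X\tilde R$ in regime $e$. So the residuals are uncorrelated within each regime.

Consider a target $j$ that is an ancestor of $\{X,Y\}\cup\mathbf Z$. By Lemma 3, the nodes $\eta_j,\eta_j'$ lie in a component of the pruned double that misses $X$ or misses $Y$. Lemma 2, applied to $\mathbb 1\{J=e\}\eta_j$, shows that the sign assigned to $j$ in regime $e$ enters at most one residual. Other targets enter neither. The Gaussian parts of the residuals are therefore uncorrelated, and $\tilde X,\tilde R$ are independent within each regime.

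The sample sums of $\tilde X\mathbf Z$ and $\tilde R\mathbf Z$ are $O_p(\sqrt n)$. Hence

$$\sqrt n(\hat\psi_{\mathbf Z}-\psi)=\frac{n^{-1/2}\sum_{t\le n}\tilde X_t\tilde R_t}{\mathrm E_\lambda p}+o_p(1).$$

The central limit theorem and the law of large numbers give (3).

*Two facts about the sides.* Let $p_e^0,q_e^0$ be the second moments in regime $e$ of the residuals formed with the observational regression coefficients. We state the facts for the treatment side. The same arguments apply to the reward side.

First, suppose $I_e$ misses the treatment side. Then the regression of $X$ on $\mathbf Z$ has the same coefficients and residual variance in regimes $e$ and $0$. To see this, replace signs by normal variables and factor the density over the ancestral set. The conditional law of $X$ given $\mathbf Z$ involves only the mechanisms of nodes on the treatment side.

Second, suppose $I_e$ contains a node $j$ on the treatment side. We claim that $p_e^0/p_0^0$ is unbounded over the parameters. This side consists of ancestors of $\{X\}\cup\mathbf Z$, since every other node of the pruned graph has a directed path to $Y$ avoiding $\mathbf Z$. A new root parent of $j$ is therefore d-connected to $X$ given $\mathbf Z$. By Theorem 1 without interventions, we can choose parameters for which $\varepsilon_j$ has a nonzero coefficient $c_j$ in the observational residual.

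Let $d_l$ be the coefficient of the sign at $l\in I_e$ in that residual under regime $e$. Splitting directed paths at their last node in $I_e$ gives $c_j=\sum_{l\in I_e}t_{jl}d_l$, where $t_{jl}$ is the observational total effect of $j$ on $l$. So some $d_l\ne0$. Now multiply all $\sigma_k^2$ by a common factor tending to zero. The regression coefficients do not change and $p_0^0\to0$, while $p_e^0\ge d_l^2$. This proves the claim.

In what follows we may give some regimes weight zero, since strict inequalities persist for nearby positive weights.

*Part 1.* The quantities in (3) agree exactly when $\mathrm{Cov}_\lambda(p,q)=0$. If a side has no target, the first fact makes $p$ or $q$ constant.

Otherwise, choose a regime $e$ meeting the treatment side and a regime $h$ meeting the reward side, with $e=h$ if possible. By the second fact, $p_e^0-p_0^0$ and $q_h^0-q_0^0$ are nonzero rational functions. Choose parameters at which their product $\Delta$ is nonzero. Give each chosen regime weight $t$, and give the remainder to regime $0$. The regression coefficients move by $O(t)$.

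If $e=h$, then $\mathrm{Cov}_\lambda(p,q)=t\Delta+O(t^2)$. If $e\ne h$, each misses the other's side. The first fact then gives $p_h-p_0=O(t^2)$ and $q_e-q_0=O(t^2)$, so $\mathrm{Cov}_\lambda(p,q)=-t^2\Delta+O(t^3)$. In both cases the covariance is nonzero for small $t$.

*Part 2.* We have $v_0(\mathbf Z)=q_0^0/p_0^0$. If the reward side has no target, then $q\equiv q_0^0$ and $\mathrm E_\lambda p\ge\lambda_0p_0^0$, which gives the inequality.

Otherwise use only regime $0$ and a regime $h$ meeting the reward side, with $\lambda_h/\lambda_0=t$. Since $p_0=p_0^0+O(t^2)$ and $q_0=q_0^0+O(t^2)$,

$$\lambda_0v(\mathbf Z)=\frac{p_0q_0+tp_hq_h}{(p_0+tp_h)^2}=v_0(\mathbf Z)+t\,\frac{p_h^0\,(q_h^0-2q_0^0)}{(p_0^0)^2}+O(t^2).$$

By the second fact, the coefficient of $t$ can be made positive. $\square$

*Proof of Corollary 1.* Condition (b) follows from acyclicity. Any child of $X$ that is an ancestor of $\{X,Y\}\cup\mathbf{Pa}_X$ lies in $\mathbf C$. So $X$ is isolated in the pruned graph of $\mathcal G_-$. It is not a target, so (c) holds and Proposition 1 applies. $\square$

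*Proof of Proposition 2.* We adapt the comparison argument of Henckel et al. (2022). A parent of $\mathbf C$ that descends from $\mathbf C$ belongs to $\mathbf C$, so $\mathbf O$ satisfies (b). Pruning $\mathcal G_-$ for $\mathbf O$ leaves no edge between $\mathbf C$ and its complement. The reward side is therefore $\mathbf C$, which has no targets, and (c) follows.

In every regime, $R=\gamma^\top\mathbf O+\delta$ with the same $\gamma$, where $\delta$ is a fixed combination of the errors in $\mathbf C$. Thus $v(\mathbf O)=\mathrm{Var}(\delta)/\bar\Sigma_{XX\cdot\mathbf O}$.

Let $\mathbf Z$ be poolable. By (b), $\delta$ is independent of $(\mathbf O,\mathbf Z)$, so $q_e\ge\mathrm{Var}(\delta)$. Each $o\in\mathbf O\setminus\mathbf Z$ lies on the reward side and is therefore d-separated from $X$ by $\mathbf Z$ in $(\mathcal G_-)^{\mathbf W}$. Theorem 1 gives $\bar\Sigma_{Xo\cdot\mathbf Z}=0$. Consequently,

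$$\mathrm E_\lambda p=\bar\Sigma_{XX\cdot\mathbf Z}=\bar\Sigma_{XX\cdot(\mathbf Z\cup\mathbf O)}\le\bar\Sigma_{XX\cdot\mathbf O}.$$

By (3), $v(\mathbf Z)\ge\mathrm{Var}(\delta)/\mathrm E_\lambda p\ge v(\mathbf O)$. $\square$
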